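# The Multiple-Walker Wang-Landau Algorithm and the Limits of Its Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Liu identified the Wang-Landau algorithm with stochastic gradient descent, and shortened its transient phase using momentum and adaptive learning rates. We determine how far any update rule can shorten this phase in the worst case. Let $m\ge N$ walkers share one weight vector on $N$ energy levels, and let each report the energy of one exact sample per iteration. Suppose that the entropy changes by at most $A$ between adjacent levels, where $1\le A\le\log(mN)$, and that $\kappa=NA/\log(mN)\ge1$. Then $\Theta(\kappa^{1/4})$ iterations are necessary and sufficient to learn a concave entropy, and $\Theta(\kappa^{1/2})$ to learn a general one. Rules that weight all unvisited levels equally, including momentum and Adam, need $\Omega(\kappa)$ iterations to visit every level. We also obtain matching bounds for every size of the departure from concavity. With the same sampling, on the Ising and ten-state Potts models on an even $L\times L$ torus, those rules need $\Omega(L^2/\log m)$ iterations, while our algorithm needs $O(L)$.

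## I. Introduction

The Wang-Landau (WL) algorithm [1] estimates a density of states by repeatedly penalizing the energy levels that it visits. Dai and Liu [2] showed that it is stochastic gradient descent on a convex function. In their formulation, additional walkers reduce the variance of the gradient estimate, and additional Monte Carlo steps reduce its bias. They also found numerically that an Adam-type update shortens the first equilibration time, that is, the time needed to visit every level.

The efficiency of such algorithms has been studied from three main directions. (i) Asymptotics. Fort et al. [3] proved a central limit theorem, and Zhou and Su [4] studied the optimal modification factor. (ii) Local dynamics. Dayal et al. [5] measured tunneling times, and Fort et al. [6] computed exit times in a three-state model. (iii) Parallelization. Speed-ups have been measured for walkers with shared weights [7, 8] and with separate energy windows [9]. These results do not say how many weight updates remain necessary when sampling is perfect, walkers are plentiful, and the update rule is arbitrary.

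In this paper, we determine that number up to a constant factor, over classes of entropies with bounded slope. It depends on how far the entropy is from being concave. For the lower bound, we construct entropies with many hidden bumps. One weight vector can uncover about one bump per iteration, or make a small amount of progress on all of them. The matching algorithm uses these two operations in turn.

Section II sets up the model and states the lower bound. Section III presents the algorithm. Section IV treats the two benchmarks of [2], and Section V concludes. All proofs are in the Supplemental Material.

## II. An Oracle Formulation

Let $g(E_1),\dots,g(E_N)>0$ be the density of states, and let $\mathbf u^\star$ be its logarithm, centered to sum to zero. We call any vector $f$ that differs from $\mathbf u^\star$ by a constant the *entropy*. The objective in [2] is $h(\mathbf u)=\log\sum_n e^{u_n^\star-u_n}$. Its negative gradient is the energy distribution
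$$\pi_{\mathbf u}(E_n)\propto e^{f_n-u_n}.$$

A *method* with $m$ walkers and $G\le m$ weight vectors does the following in each iteration. It chooses $G$ vectors $\mathbf u\in\mathbb R^N$ and assigns one to each walker. Each walker then reports a level drawn independently from its $\pi_{\mathbf u}$. The choices may be arbitrary randomized functions of the past.

The case $G=1$ is the parallel setting of [2] with unbiased gradient estimates. The case $G>1$ allows, for example, $G$ energy windows. We write $T_{\rm eq}$ for the first iteration by which every level has been drawn.

Let $\mathcal F(A,D)$ consist of the entropies such that $|f_{n+1}-f_n|\le A$ for all $n$, and $\varphi-D\le f\le\varphi$ for some concave $\varphi$. The method may know $A$ and $D$. The defect $D$ allows for the nonconcave region that interfaces produce at a first-order transition. Define
$$\lambda=\log(mN),\qquad \kappa=NA/\lambda,\qquad \Delta=\max\{1,D/\lambda\},$$
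$$\tau=\min\Big\{(\kappa/G)^{1/2},\ \max\big[(\kappa\Delta/G^2)^{1/4},\ \Delta\big]\Big\}.\tag{1}$$
The constants $c,C>0$, and those hidden in $O(\cdot)$, are absolute.

**Assumption 1.** $N$ exceeds a sufficiently large absolute constant, and $1\le A\le\lambda$.

**Proposition 1.** *Under Assumption 1, for every method and every $t\ge1$ there is an $f\in\mathcal F(A,D)$ for which, with probability at least $1-Ct/\tau$, both of the following hold.*

1. *$T_{\rm eq}>t$.*
2. *The estimate $\hat{\mathbf u}$ returned after $t$ iterations satisfies $\|\hat{\mathbf u}-\mathbf u^\star\|^2\ge cN(\lambda\tau)^2$.*

For shared weights ($G=1$) and $\kappa\ge1$, Equation (1) has four regimes.

| Defect | Iterations $\tau$ |
|---|---|
| $D\le\lambda$ | $\kappa^{1/4}$ |
| $\lambda\le D\le\lambda\kappa^{1/3}$ | $(\kappa D/\lambda)^{1/4}$ |
| $\lambda\kappa^{1/3}\le D\le\lambda\kappa^{1/2}$ | $D/\lambda$ |
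| $D\ge\lambda\kappa^{1/2}$ | $\kappa^{1/2}$ |

The number of walkers enters only through $\log m$. Exact sampling satisfies the uniform ergodicity assumption of [2], so Proposition 1 also limits guarantees of the type stated there. For large $\tau$, any bound $\mathbb E\|\hat{\mathbf u}-\mathbf u^\star\|^2\le C'/t$ that holds throughout $\mathcal F(A,D)$ must have $C'\ge cN\lambda^2\tau^3$.

The proof rests on two ingredients. For both, suppose that $\tau\ge32$, and set $J=8\lfloor\tau/32\rfloor$ and $K=GJ$.

(i) *Nested bumps.* The class has room for $K$ independent bumps with $J$ sizes each, such that every size dominates the previous one.

**Lemma 1.** *There are disjoint blocks $I_1,\dots,I_K\subset[N]$, a vector $f^0$, and vectors $\psi_{ij}\ge0$ supported on $I_i$ for $0\le j\le J$, with $\psi_{i0}=0$, such that:*

*(a) $f^0+\sum_i\psi_{ij_i}\in\mathcal F(A,D)$ for all $j_1,\dots,j_K$.*

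*(b) For $j<J$, $\psi_{i,j+1}(n)\ge\psi_{ij}(n)+\lambda$ whenever $\psi_{ij}(n)>0$.*

*(c) For $j>J/4$, $\psi_{ij}\ge J\lambda/8$ on at least $N/(32K)$ levels of $I_i$, and $\psi_{ij}=0$ on at least $N/(32K)$ levels of $I_i$.*

(ii) *Slow discovery.* Let $\xi_{ij}$, for $i\in[K]$ and $j\in[J]$, be independent Bernoulli$(1/J)$ variables. Let $j_i$ be the largest $j$ with $\xi_{ij}=1$, or $0$ if there is none, and take the entropy in (a). A *reader* inspects the entries of $\xi$ one at a time. Within row $i$ it moves down from $j=J$ and stops at the first 1. Block $i$ is then *found*.

**Lemma 2.** *The first $t$ iterations of any method can be simulated by a randomized reader that inspects at most $2Kt$ entries on average. There is a coupling under which, with probability at least $1-(K+1)t/N$, the true and simulated draws agree, and every drawn level $n$ with $\psi_{ij_i}(n)\ge\lambda$ lies in a found block.*

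Lower bounds that force an algorithm to uncover an instance step by step are classical in optimization [10, 11]. Those arguments design the objective freely, whereas here it is a translate of one known function.

Earlier oracle results for related problems measure different costs. Harris and Kolmogorov [12] count samples from Gibbs distributions. Partition ratios can be estimated in very few rounds by querying many temperatures at once [13, 14], which corresponds to large $G$. Work on recovering softmax weights [15, 16] counts individual queries. We know of no earlier tight bound on the number of weight updates.

## III. Optimal Acceleration

We first show that the accelerations in [2] do not reach the bound. Call a method *non-extrapolating* if every weight vector it uses is constant on the levels not yet drawn. This is analogous to the zero-respecting condition of [11]. When started from flat weights, the WL, momentum, RMSprop and accelerated WL updates of [2] are non-extrapolating for any learning rates, because they apply the same rule to every coordinate.

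**Lemma 3.** *If $k$ entries of $f$ are pairwise at least $2\lambda$ apart, then every non-extrapolating method has $T_{\rm eq}\ge k$ with probability at least $1-2/N$.*

For the linear entropy $f_n=An$, taking every $\lceil2\lambda/A\rceil$-th level gives $k\ge\kappa/3$.

Our algorithm uses level 1 as a reference, so we normalize $f_1=0$. We switch a level off by setting $u_n=+\infty$. Since $|f_n|$ has a known bound, a large finite value has the same effect up to an arbitrarily small probability.

The first operation roughly locates a few levels, called *anchors*, by comparing them with the reference. Such comparisons are also used to extract logits in [15]. Treating many levels together avoids a separate bisection for each.

**Lemma 4.** *Let $Q\ge2$ be an integer with $2\max_n|f_n|\le\lambda Q^{12}$. The entropies of any $k$ levels can be estimated to within $9\lambda$ in $12(Q+\lceil k/G\rceil)$ iterations, using $G$ walkers. The failure probability is at most $N^{-3}$ times the number of draws.*

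The second operation, a *sweep*, lowers upper bounds on many entries of $f$ at once. We call these bounds *ceilings*. Fix $W\in[1,\lambda]$, and let $\nu=\lceil C_1e^{2W}\log N\rceil$ for a large constant $C_1$.

> **Algorithm 1: The anchor-and-sweep algorithm**
>
> 1. Locate the anchors using Lemma 4. Activate levels near them, with ceilings $u_n\ge f_n$.
> 2. Repeat the following sweep until levels $2,\dots,N$ are retired.
>    - (a) Set $u_1=0$ and switch off the other inactive levels. Take the draws of all walkers in a fixed order, over as many iterations as needed, until level 1 has appeared $\nu$ times. Let $\hat r_n$ be the number of appearances of level $n$, divided by $\nu$.
>    - (b) Retire each active level with $\hat r_n\ge e^{-W}/2$, and set $\hat f_n=u_n+\log\hat r_n$.
>    - (c) Lower the ceiling of every other active level by $W$.
>    - (d) Activate further levels, with ceilings extrapolated from earlier estimates.
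> 3. Return $\hat f$, with $\hat f_1=0$, centered to sum to zero.

The anchors and ceilings are specified in Section S4. Extrapolating weights is an established device in multicanonical recursions [17]. Our partition balances lengths against changes of slope, as is done for cooling schedules in [18].

Write $r_n=e^{f_n-u_n}$. We call a sweep *accurate* if $|\hat r_n-r_n|\le e^{-W}/50$ for all active $n$.

**Lemma 5.** *If all ceilings are valid, a sweep is accurate with probability at least $1-N^{-3}$, and takes on average at most $1+\nu(1+\sum_{n\text{ active}}r_n)/m$ iterations.*

*Along accurate sweeps, ceilings stay valid. A level activated with gap $u_n-f_n$ is retired within $1+(u_n-f_n)/W$ sweeps, with error at most $0.05$. Its values of $r_n$ over these sweeps sum to at most $2$.*

For example, take $G=1$ and a concave entropy. Locating $K$ anchors costs about $K$ iterations, and filling the gaps between them costs about $\sqrt\kappa/K$. The two costs balance at $K=\kappa^{1/4}$.

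**Proposition 2.** *Suppose that Assumption 1 holds and $G\le\kappa^{1/3}$. For every $f\in\mathcal F(A,D)$, with probability at least $0.9$, Algorithm 1 visits every level and achieves $\max_n|\hat u_n-u_n^\star|\le0.1$ within*

1. *$C\tau$ iterations, if $m\ge N$;*
2. *$C(\tau+N/m)\log N$ iterations, if $m<N$.*

The same result holds for Markov kernels that satisfy the uniform ergodicity assumption of [2] with constant $\rho$, if each iteration uses $O(\lambda/\rho)$ transitions.

Since $T_{\rm eq}\ge N/m$ always, Propositions 1 and 2 show that the optimal worst-case first equilibration time is $\tau+N/m$, up to a factor $O(\log N)$. This has two consequences. First, with shared weights and ignoring logarithms, the speed-up is linear up to $N^{3/4}$ walkers for concave entropies and $N^{1/2}$ walkers for general ones, and then stops. Second, in these two classes with $m\ge N$, using $G\le\kappa^{1/3}$ weight vectors gains only a factor of order $\sqrt G$.

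## IV. Illustrations

We now consider the benchmarks of [2], namely the zero-field Ising model ($q=2$ spin values) and the ten-state Potts model ($q=10$) on an $L\times L$ torus. We take $L$ even and sufficiently large.

A bond is *broken* if its two spins differ. Let $\Omega(b)$ count the configurations with $b$ broken bonds. The energy levels correspond to the values of $b$ with $\Omega(b)>0$. Our algorithm needs only the following coarse slope bound.

**Lemma 6.** *For any two levels with $|b-b'|\le L$, we have $|\log\Omega(b)-\log\Omega(b')|\le CL\log L$.*

**Proposition 3.** *For either model, with $G=1$ and $m\ge N$, the following hold.*

1. *Every non-extrapolating method has $T_{\rm eq}\ge L^2/(48\lambda)$ with probability at least $1-2/N$.*
2. *With probability at least $0.9$, Algorithm 1 with ceilings from Lemma 6 visits every level and achieves $\max_n|\hat u_n-u^\star_n|\le0.1$ within $CL$ iterations.*

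With polynomially many walkers, every tuning of the updates in [2] is therefore slower than Algorithm 1 by a factor of order at least $L/\log L$. We do not claim that $O(L)$ is optimal for these two models.

## V. Conclusion

We have determined how many weight updates the optimization problem of [2] requires, over entropies with bounded slope and a given concavity defect. With shared weights and many walkers, extrapolation improves the count from at least order $\kappa$ to order $\kappa^{1/2}$, and to order $\kappa^{1/4}$ under concavity. No update rule does better on these classes.

The results count weight updates, not CPU time. The lower bound concerns methods that see only the energies of equilibrated walkers. The upper bound needs a sampler that equilibrates under the chosen weights, which single-spin moves need not do. Whether similar counts can be reached with weights suited to local moves remains open.

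## Supplemental Material

### S1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $\ell=N/K$, $d=\ell/(4J)$ and $\alpha=A/(4N)$. Since $J\le\tau/4$, we have $GJ^2\le\kappa/16$, and hence $d\ge4\lambda/A\ge4$.

Let $I_i$ consist of the integers in $((i-1)\ell,i\ell]$, and let $\bar x_i$ be the midpoint of this interval. Set $\sigma=0$ if $\Delta=1$, and $\sigma=\lambda/d\le A/4$ otherwise. For $x\in[0,N]$, define
$$f^0(x)=-\alpha x^2,\qquad \psi_{ij}(x)=\chi\big((jd-|x-\bar x_i|)_+\big),\qquad \chi(y)=\alpha y^2+\sigma y .$$

We have $\chi(d)\ge\lambda$. This is immediate if $\Delta>1$. If $\Delta=1$, then $\tau\ge32$ forces $\tau\le(\kappa/G^2)^{1/4}$, and so $\alpha d^2=\lambda\kappa/(64G^2J^4)\ge\lambda$. It follows that $\chi(y+d)\ge\chi(y)+\lambda$ for $y\ge0$, which gives (b).

If $j>J/4$ and $|x-\bar x_i|\le Jd/8=\ell/32$, then $\psi_{ij}(x)\ge\chi(Jd/8)\ge J\lambda/8$. Also, $\psi_{ij}$ vanishes on the last quarter of the block. As $\ell\ge128$, each of these two sets contains at least $\ell/32$ integers. This gives (c).

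For (a), let $f=f^0+\sum_i\psi_{ij_i}$. Its slope is at most $2\alpha N+\alpha\ell/2+\sigma<A$ in absolute value. For radii $a_i\in[0,\ell/2]$, the function
$$\Phi(x)=-\alpha x^2+\sum_i\alpha\,(a_i-|x-\bar x_i|)_+^2$$
is concave. Indeed, its derivative is piecewise linear with slopes $0$ or $-2\alpha$, and has only downward jumps.

The radii $a_i=j_id\le\ell/4$ give $0\le f-\Phi\le\sigma\ell/4$. Thus $f$ is concave if $\Delta=1$. Otherwise its defect is at most $\sigma\ell/4=J\lambda$.

For a second bound, put $s=\sigma/(2\alpha)$. If $s\le\ell/4$, the radii $a_i=j_id+s$ give $0\le\Phi-f\le\alpha s^2\le\sigma s$. If $s>\ell/4$, the first bound is already below $\sigma s$. So the defect is at most
$$\min\{J\lambda,\ \sigma s\}=\lambda\min\{J,\ 32G^2J^4/\kappa\}.$$
By Equation (1) and $J\le\tau/4$, either $J\le\Delta$ or $G^2J^4\le\kappa\Delta/256$. In both cases the defect is at most $\lambda\Delta=D$. ∎

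**Proof of Lemma 2.** For a weight vector $\mathbf u$, define measures on $[N]$ by
$$\mu_0(n)=e^{f^0(n)-u_n},\qquad \mu_{ij}(n)=\mu_0(n)\big(e^{\psi_{ij}(n)}-1\big).$$
Then $\pi_{\mathbf u}\propto\mu_0+\sum_i\mu_{ij_i}$. We regard a draw as first selecting a component of this mixture and then a level. Let $w_{ij}$ be the total mass of $\mu_{ij}$, which the reader can compute. Lemma 1(b) gives
$$w_{i,j+1}\ge e^\lambda w_{ij}.\tag{2}$$

Let $U$ be the set of blocks not found before the current iteration. Given the method's $G$ vectors, the reader takes three steps.

1. For each vector in turn, scan the pairs $(i,j)\in U\times[J]$ in decreasing order of $w_{ij}$, breaking ties in favor of larger $j$. Inspect each $\xi_{ij}$ that has not been read before. Stop at the first pair with $\xi_{ij}=1$.
2. In every block that is still not found, inspect the highest unread entry, if there is one.
3. Generate each walker's draw from the normalization of $\mu_0+\sum_{i\text{ found}}\mu_{ij_i}$.

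By (2), each row is read from the top and never beyond its first 1.

Step 1 finds at most $G$ ones. Each newly inspected entry equals 1 with conditional probability $1/J$. By optional stopping, step 1 therefore inspects at most $GJ=K$ entries on average. Step 2 inspects at most $K$ more.

Fix one of the vectors. If its scan never stops, every block in $U$ has $j_i=0$, and step 3 is exact. Otherwise the scan stops at a true component of the mixture, of mass $w^*$. All pairs in $U\times[J]$ left unread by step 1 have mass at most $w^*$.

Suppose that block $i$ is not found after step 2 and has $j_i\ge1$. The entry inspected in step 2 lies above $j_i$, so (2) gives $w_{ij_i}\le e^{-\lambda}w^*$. Hence step 3 omits at most a fraction $Ke^{-\lambda}$ of the total mass. Coupling draw by draw, the two runs, including the selected components, agree except with probability $mtKe^{-\lambda}=Kt/N$.

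Finally, at a level with $\psi_{ij_i}(n)\ge\lambda$, the component $\mu_0$ carries at most a fraction $e^{-\lambda}$ of the mass. The true run draws such a level from $\mu_0$ with probability at most $mte^{-\lambda}=t/N$. Outside these two events, such a level is drawn only from the component of a found block. ∎

### S2. Proof of Proposition 1

Taking $C\ge32$, we may assume that $\tau\ge32$. Then $J\ge\tau/8$. Use the random entropy and the simulation of Lemma 2.

Call a block *fresh* if, after $t$ iterations, it is not found and at most $J/2$ of its entries have been read. On average, at most $2Kt/J$ blocks are found, and at most $4Kt/J$ have more than $J/2$ entries read. By Markov's inequality, at least $K/2$ blocks are fresh, except with probability $12t/J$.

Condition on a simulated history with at least $K/2$ fresh blocks, including the method's randomness. This fixes $\hat{\mathbf u}$, and the unread entries remain independent Bernoulli$(1/J)$. So the indices $j_i$ of the fresh blocks are independent, and
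$$\mathbb P(j_i=0)\ge(1-1/J)^J\ge\tfrac14,\qquad \mathbb P(j_i>J/4)\ge1-e^{-1/4}>\tfrac15 .$$
Except with probability $(4/5)^{K/2}$, some fresh block has $j_i>J/4$. By Lemma 1(c), it contains a level with $\psi_{ij_i}\ge\lambda$. On the event in Lemma 2 this level has not been drawn, so $T_{\rm eq}>t$.

For the error, define the seminorms $\|v\|_i^2=\min_{a\in\mathbb R}\sum_{n\in I_i}(v_n-a)^2$. Pairing levels from the two sets in Lemma 1(c) gives
$$\|\psi_{ij}\|_i^2\ge\frac{N}{64K}\Big(\frac{J\lambda}{8}\Big)^2=:4\delta^2\qquad\text{for }j>J/4.$$
Call block $i$ *wrong* if $\|\hat{\mathbf u}-f^0-\psi_{ij_i}\|_i\ge\delta$. If $\|\hat{\mathbf u}-f^0\|_i\ge\delta$, the block is wrong whenever $j_i=0$. Otherwise, by the triangle inequality, it is wrong whenever $j_i>J/4$.

Thus the fresh blocks are wrong independently, each with probability at least $1/5$. By Chebyshev's inequality, at least $K/20$ are wrong, except with probability $O(1/K)$. In that case,
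$$\|\hat{\mathbf u}-\mathbf u^\star\|^2\ge K\delta^2/20\ge cN(\lambda\tau)^2 .$$

Since $KJ\le\kappa/16\le N$ and $K\ge J$, the exceptional probabilities sum to $O(t/J)$. Averaging over $\xi$ yields a fixed entropy with the stated property. ∎

### S3. Proofs of Lemmas 3–5

**Proof of Lemma 3.** At the start of an iteration, those of the $k$ levels that have not been drawn have equal weights. Their probabilities therefore decrease by successive factors of at least $e^{2\lambda}$. A walker draws one of them other than the highest with probability at most $2e^{-2\lambda}$.

Over $k\le N$ iterations, this happens with probability at most $2mNe^{-2\lambda}\le2/N$. Otherwise each iteration discovers at most one of the $k$ levels. ∎

**Proof of Lemma 4.** Call a draw $n$ *good* if $f_n-u_n\ge\max_{n'}(f_{n'}-u_{n'})-4\lambda$. A draw fails to be good with probability at most $Ne^{-4\lambda}\le N^{-3}$. Assume that all draws are good.

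Give each of $G$ walkers a list of at most $\lceil k/G\rceil$ levels, omitting level 1. Suppose that we know numbers $y_n$ with $z_n=f_n-y_n\in[0,R]$. Initially $R=\lambda Q^{12}$.

A *pass* starts with the full list and $\theta=R$, and maintains $z_n\le\theta+4\lambda$ on the list. The walker uses $u_1=0$ and $u_n=y_n+\theta-R/Q$ on its list, with all other levels off. There are two outcomes.

- If it draws a listed level $n$, then $z_n\in[\theta-R/Q-4\lambda,\ \theta+4\lambda]$. Record this interval and remove $n$ from the list.
- If it draws level 1, then $z_n\le\theta-R/Q+4\lambda$ on the list. Lower $\theta$ by $R/Q$.

The pass ends when the list is empty or $\theta=0$. In the latter case, the remaining $z_n$ lie in $[0,4\lambda]$.

A pass takes at most $Q+\lceil k/G\rceil$ iterations and replaces $R$ by $R/Q+8\lambda$. After twelve passes $R\le17\lambda$, and we return the midpoints. ∎

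**Proof of Lemma 5.** The number of appearances of level $n$ before the next appearance of level 1 is geometric with mean $r_n\le1$. Thus $\hat r_n$ is an average of $\nu$ independent variables with uniformly exponential tails. Bernstein's inequality gives $\mathbb P(|\hat r_n-r_n|>\zeta)\le2e^{-c\nu\zeta^2}$ for $\zeta\le1$. For large $C_1$, a union bound proves the claim on accuracy.

The mean number of draws is $\nu(1+\sum r_n)$, and each iteration supplies $m$ draws. This bounds the duration.

In an accurate sweep, a retired level has $|r_n/\hat r_n-1|\le1/25$, so its error is below $0.05$. Any other active level has $r_n\le e^{-W}$, so its ceiling remains valid when lowered. The gap thus falls by $W$ per sweep and stays nonnegative. This bounds the number of sweeps, and the values of $r_n$ sum to at most $\sum_{k\ge0}e^{-kW}<2$. ∎

### S4. Proof of Proposition 2

Since $1\le G\le\kappa^{1/3}$ and $\kappa\le N$, we have $\kappa^{1/12}\le\tau\le\sqrt N$ and $G\tau\le N$. In this section, let $K=\lceil G\tau\rceil$.

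We use $O(K)$ anchors, in at most two batches. Since $|f_n|\le\lambda\kappa$, Lemma 4 applies with $Q=2\lceil\tau\rceil$. It locates them in $O(\tau)$ iterations, with failure probability $O(N^{-2})$.

Extend $f$ linearly to $[1,N]$. For real $x$, let $\hat f(x)$ be an available estimate at level $\lfloor x\rfloor$. It differs from $f(x)$ by at most $9\lambda+A\le10\lambda$. Cut $[1,N]$ into $K$ blocks of equal length $\ell\le N/K$, and place anchors at their endpoints.

We first show that, if the anchors are correct and the sweeps are accurate, the number of sweeps is at most
$$S=O(\lambda\tau/W).\tag{3}$$

**Case 1: $\tau=(\kappa/G)^{1/2}$.** Activate all levels at once. In the block with left endpoint $x$, use the ceiling $\hat f(x)+10\lambda+A\ell$. It is valid, and its gap is at most $20\lambda+2A\ell\le20\lambda+2\lambda\tau$. Lemma 5 gives (3).

**Case 2: $\tau<(\kappa/G)^{1/2}$.** Now $\Delta\le\tau$ and $\sqrt{\kappa\Delta}\le G\tau^2\le K\tau$. Let $\varphi$ be the least concave majorant of $f$. Its slopes lie in $[-A,A]$. Put
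$$B=11\lambda\Delta,\qquad H=A\ell/K+B\le\lambda\kappa/K^2+B .$$
Every $\hat f(x)$ is within $D+10\lambda\le B$ of $\varphi(x)$.

*Refining the blocks.* Let $s_i$ be the slope of the chord of $\varphi$ over block $i$. The anchors give estimates $\hat s_i$ with error at most $2B/\ell$. Set $s_0=\hat s_0=A$ and $s_{K+1}=\hat s_{K+1}=-A$. By concavity, the drop of $\varphi'$ within block $i$ is at most
$$s_{i-1}-s_{i+1}\le v_i:=\hat s_{i-1}-\hat s_{i+1}+4B/\ell .$$
Telescoping gives $\sum_i\ell v_i\le4A\ell+8BK\le8KH$.

Cut block $i$ into $1+\lfloor\ell v_i/H\rfloor$ equal *pieces*. There are at most $9K$ pieces in total. On each piece, its length times the drop of $\varphi'$ is at most $H$.

*Crossing a piece.* Cut the piece into $M=1+\lceil\sqrt{H/B}\rceil$ equal cells $(x_j,x_{j+1}]$, for $0\le j<M$. Place anchors at $x_0,x_1,x_2$. The second differences $\gamma_j=2\varphi(x_j)-\varphi(x_{j-1})-\varphi(x_{j+1})$ are nonnegative, and telescoping gives
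$$\sum_{j=1}^{M-1}\gamma_j\le H/M .$$

Activate the cells from left to right, each as soon as all levels of the previous cells are retired. When cell $j$ is activated, estimates at $x_0,\dots,x_j$ are available. Indeed, the integer part of each of these points is a retired level of the piece or equals $\lfloor x_0\rfloor$.

For $j\ge1$, take as the ceiling on cell $j$ the line through $(x_{j-1},\hat f(x_{j-1}))$ and $(x_j,\hat f(x_j))$, raised by $3B$. Let $\Lambda$ be the line through the corresponding points of $\varphi$. On the cell, the estimated line is within $3B$ of $\Lambda$, and concavity gives $0\le\Lambda-\varphi\le\gamma_j$. So the ceiling is valid, and its gap is at most
$$6B+D+\gamma_j\le7B+\gamma_j .$$
For cell 0, extrapolate backward from $x_2$ and $x_1$ in the same way. Its gap is at most $7B+\gamma_1$.

All pieces are processed by the same sweeps. By Lemma 5 and $W\le B\le H$, each piece is finished after at most
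$$M+\frac{7BM+2H/M}{W}=O\big(\sqrt{BH}/W\big)$$
sweeps. Since $\sqrt{BH}\le\lambda\sqrt{11\kappa\Delta}/K+B=O(\lambda\tau)$, this proves (3).

**Counting iterations.** Given correct anchors, stop the analysis after the first inaccurate sweep, if there is one. Such a sweep occurs with probability at most $SN^{-3}$. Each level is activated only once, so Lemma 5 bounds the expected number of iterations spent on sweeps by
$$S+\nu(S+2N)/m.\tag{4}$$

If $m\ge N$, take $W=\max\{1,\lambda/80\}$. Then $S=O(\tau)$ and $\nu=O(m^{1/20}\log N)$. For $m>N^2$, the second term of (4) is $O(1)$. For $N\le m\le N^2$, it is $O(N^{1/20}\log N)$, which is $O(\tau)$ because $\tau\ge(N/(3\log N))^{1/12}$.

If $m<N$, take $W=1$. Then $S=O(\tau\log N)=O(N)$ and $\nu=O(\log N)$. So (4) is $O((\tau+N/m)\log N)$.

By Markov's inequality, the count exceeds twenty times (4) with probability at most $0.05$. The total failure probability is $0.05+O(N^{-2})<0.1$. Level 1 and all retired levels have been drawn, and centering at most doubles the error $0.05$. ∎

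The ergodicity assumption of [2] says that $k$ transitions, from any state and for any weights, can be coupled with an exact sample except with probability $(1-\rho)^k$. The run uses at most $e^{3\lambda}$ draws. Taking $k=\lceil4\lambda/\rho\rceil$ therefore adds at most $1/N$ to the failure probability.

### S5. Proofs for Section IV

**Proof of Lemma 6.** View the spins as colors in $\mathbb Z_q$, and label each oriented bond by the difference of its spins. Call two configurations *close* if their labels differ on $O(L)$ bonds. The labels determine a configuration up to $q$ choices, so each configuration is close to at most $L^{O(L)}$ others. By symmetry in $b$ and $b'$, it suffices to find, for each configuration $x$ at level $b$, a close one at level $b'$.

Let $C_0$ be a large constant. If $b'\le C_0$, any configuration at level $b'$ is close to $x$. The same holds if $q=2$ and $b'\ge2L^2-C_0$.

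If $q=10$ and $b'\ge2L^2-C_0$, then $x$ has $O(L)$ unbroken bonds. Break each by giving one endpoint a color absent from its neighbors. Then choose $2L^2-b'$ well-separated bonds, and give both endpoints of each a common color absent from their six neighbors.

In the remaining case, paint a $20\times20$ patch with color 0. We then change spins outside the patch, one at a time, until the number of broken bonds lies in $[b'-15,b'-12]$. Each change moves this count by at most 4, so it cannot jump over the interval.

- *To lower the count,* paint sites with color 0, row by row. The count would end at 0. The painted region always has $O(L)$ boundary bonds, and the count has changed by $O(L)$ when we stop. So only $O(L)$ bonds inside the region were broken in $x$, and the result is close to $x$.
- *To raise the count when $q=2$,* paint a checkerboard row by row. The count would end above $2L^2-C_0$. The same argument applies, with broken and unbroken bonds interchanged.
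- *To raise the count when $q=10$,* choose a site outside the patch that lies on an unbroken bond, and give it a color absent from its neighbors. Such a site exists while the count is below $2L^2-C_0$. Each change raises the count, so $O(L)$ changes suffice.

It remains to add between 12 and 15 broken bonds, using separated defects inside the patch. A single changed spin adds 4. Two adjacent changed spins add 6 if their colors agree and 7 otherwise. We use $12=6+6$, $13=6+7$, $14=4+4+6$ and $15=4+4+7$. For $q=2$ the count is always even, so only 12 and 14 occur. ∎

**Proof of Proposition 3.** Suppose that $b+4\le L^2/4$. A configuration at level $b$ has at least $L^2-2b\ge L^2/2$ sites that touch no broken bond. Adding 1 modulo $q$ at such a site gives a configuration at level $b+4$.

Conversely, a configuration at level $b+4$ has at most $(b+4)/2\le L^2/8$ sites with four broken bonds, and hence at most that many preimages. Therefore $\Omega(b+4)\ge4\,\Omega(b)$.

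Among the levels $0,4,\dots,4\lfloor L^2/16\rfloor$, take every $\lceil2\lambda\rceil$-th. This gives at least $L^2/(48\lambda)$ levels whose entropies are pairwise at least $2\lambda$ apart. Lemma 3 proves part 1. The same list shows that $L^2/16\le N\le2L^2+1$.

For part 2, cover $[0,2L^2]$ by $2L+1$ disjoint intervals of length $L$. Place one anchor in each interval that contains a level. Since $|f_n|\le L^2\log10$, Lemma 4 with $Q=L$ locates them in $O(L)$ iterations.

Activate all levels. For each, use as the ceiling its anchor's estimate plus $9\lambda+CL\log L$. By Lemma 6, these ceilings are valid and have gaps $O(\lambda L)$. With $W=\max\{1,\lambda/80\}$, Lemma 5 gives $S=O(L)$, and (4) is $O(L+N^{1/20}\log N)=O(L)$. We conclude as in Section S4. ∎
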